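\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}

\title{Frequentist coverage for Student-$t$ linear regression under Jeffreys priors, with proportionally many covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The independence Jeffreys prior is a standard objective choice for Student-$t$ linear regression with unknown degrees of freedom. This article proves its frequentist validity when the model is correctly specified and the number of covariates satisfies $p\le(1-\gamma)n$, for any fixed $\gamma>0$. Credible limits for the degrees of freedom, the scale and any linear combination of the coefficients have asymptotically exact coverage. This holds uniformly over all full-rank designs and for every finite value of the degrees of freedom. The posterior of the two error parameters concentrates at rate $n^{-1/2}$. In contrast, the Jeffreys-rule prior, made usable by restricting the error parameters to a compact neighbourhood of their true values, has the coverage property only when $p=o(\sqrt n)$.
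\end{abstract}

\section{Introduction}

Student-$t$ errors protect a linear regression against outlying observations, to an extent that depends on the unknown degrees of freedom $\nu$. Fonseca et al.\ (2008) derived the Jeffreys-rule and independence Jeffreys priors for this model, and He et al.\ (2021) added reference priors. Vallejos and Steel (2013) showed that, with $n$ observations and $p$ covariates, the values $\nu\le p/(n-p)$ make the Jeffreys-rule posterior improper. They suggested a link with the poor coverage seen in simulations, and recommended the independence prior. Propriety, however, only ensures that credible intervals exist. The usual test of an objective prior is whether they cover (Welch and Peers, 1963). The threshold $p/(n-p)$ points to the case where this is most in doubt, with $p$ comparable to $n$.

For known $\nu$, exact coverage follows from invariance (Hora and Buehler, 1966), but the affine group does not act on $\nu$. The other standard route is asymptotic normality of the posterior. Gagnon and Hayashi (2023) study the large-sample behaviour of Student-$t$ regression for fixed $p$. Results in growing dimension assume normal errors (Bontemps, 2011) or require at least $p^2/n\to0$, together with regularity of the design (Ghosal, 1999; Katsevich, 2023). For $p$ proportional to $n$ there is a theory of convex M-estimators of the coefficients, again under design conditions (El Karoui et al., 2013; Lei et al., 2018). Lee and Deb (2026) and Fan et al.\ (2026) treat the related problem of estimating the law of independent random coefficients under normal errors. For $\nu$ itself, the simulations of Ng et al.\ (2026) show maximum likelihood, adjusted profile likelihood and joint posterior modes all deteriorating as $p/n$ grows.

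We show that the full posterior under the independence Jeffreys prior gives asymptotically exact coverage whenever the model is correct and $p/n$ stays away from one. The design needs only to have full rank, and the errors need not have a mean. We know of no earlier coverage theorem for unknown $\nu$ in this regime, even with normal covariates.

The proof uses no normal approximation. Coverage averaged over a prior is always exact, so it suffices to show that coverage is locally constant. We do this by moving $(\sigma,\nu)$ in an arbitrary direction through added noise and rescaling, two operations that commute with taking residuals for every design. The idea that local experiments are translation invariant goes back to Le Cam (1973), who obtained it at almost every parameter for convergent sequences of experiments. Here it holds at every parameter, and the experiments need not converge.

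Section \ref{SecModel} sets out the model and priors. Posterior concentration is proved in Section \ref{SecConc}. Section \ref{SecCov} contains the coverage theorem and an efficiency result. The Jeffreys-rule prior is treated in Section \ref{SecRule}, and final comments are in Section \ref{SecEnd}.

\section{The Student-$t$ regression model and its priors}\label{SecModel}

Let $Y=X\beta+e$, where $X$ has rows $x_1^\top,\ldots,x_n^\top$ and the $e_i$ are independent Student-$t$ variables with scale $\sigma$ and $\nu$ degrees of freedom. Their density is $f_\theta$, with $\theta=(\log\sigma,\nu)\in\Theta=\R\times(0,\infty)$. Fix $\gamma\in(0,1)$ and let $\X_n$ be the set of all $n\times p$ matrices of rank $p$, with $1\le p\le(1-\gamma)n$.

With $\Psi'$ the trigamma function, the independence Jeffreys and Jeffreys-rule priors are
\begin{align}
\pi^I(\beta,\sigma^2,\nu)&\propto\frac1{\sigma^2}\Big(\frac{\nu}{\nu+3}\Big)^{1/2}
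\Big\{\Psi'\Big(\frac\nu2\Big)-\Psi'\Big(\frac{\nu+1}2\Big)-\frac{2(\nu+3)}{\nu(\nu+1)^2}\Big\}^{1/2},\nonumber\\
\pi^J(\beta,\sigma^2,\nu)&\propto\tau^{-p}\,\pi^I(\beta,\sigma^2,\nu),\qquad
\tau=\sigma\Big(\frac{\nu+3}{\nu+1}\Big)^{1/2}.\label{eqRule}
\end{align}
Sections \ref{SecConc} and \ref{SecCov} apply to any prior
\begin{equation}\label{eqPrior}
d\beta\,\pi(d\theta),\qquad \pi(d\theta)=\pi(\nu)\,d\nu\,d\log\sigma,
\end{equation}
where $\pi(\nu)$ is a fixed, positive and continuous probability density on $(0,\infty)$. This includes $\pi^I$ (Fonseca et al., 2008). The posterior $\Pi(\cdot\mid Y)$ is almost surely proper since $n>p$ (Fern\'andez and Steel, 1999, Theorem 1). A tilde marks a draw from it.

Let the columns of $Q$ be an orthonormal basis of the residual space, and let $m_\theta$ be the density of $Z=Q^\top Y=Q^\top e$. A linear change of variables, as in Harville (1974), shows that the posterior of $\theta$ is proportional to $m_\theta(Z)\pi(d\theta)$. It also shows that, given $\tilde\theta$, the vector $Y-X\tilde\beta$ has the conditional law of $e$ given $Z$ under $\tilde\theta$.

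Throughout, $\|\cdot\|_1$ is the $L^1$ or total variation norm. Positive constants $C$ and $c$ may change from line to line, but do not depend on $n$ or $X$. The map $\theta\mapsto f_\theta^{1/2}$ is continuously differentiable in $L^2$. Since the scores grow at most logarithmically, $\int f_\theta^2/f_{\theta'}\le1+C|\theta-\theta'|^2$ for sufficiently close points of a compact set. For such points, Jensen's inequality gives
\begin{equation}\label{eqChi}
\int m_\theta^2/m_{\theta'}\le\exp(Cn|\theta-\theta'|^2).
\end{equation}

For an even function $k\ge0$ with $\int\min(1,z^2)k(z)\,dz<\infty$, let $\mu_k$ be the law with L\'evy density $k$. Its characteristic function is $\exp\{-\int(1-\cos uz)k(z)\,dz\}$. The Student-$t$ law has this form (Grosswald, 1976). Part (a) below is a strict version of its self-decomposability (Halgreen, 1979).

\begin{lemma}\label{lemLevy}
The law $f_\theta$ has a L\'evy density $\Lambda_\theta(z)>0$. Both $\Lambda_\theta$ and its gradient $\nabla\Lambda_\theta$ in $\theta$ are jointly continuous for $z\neq0$, and:
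\begin{itemize}
\item[(a)] $S_\theta=\partial\Lambda_\theta/\partial\log\sigma$ is strictly positive.
\item[(b)] Locally uniformly in $\theta$, we have $\Lambda_\theta+|\nabla\Lambda_\theta|=O(z^{-2})$ as $z\to0$, while as $|z|\to\infty$
\[
\Lambda_\theta\sim c_\nu\sigma^\nu|z|^{-1-\nu},\qquad S_\theta\sim\nu\Lambda_\theta,\qquad
\partial\Lambda_\theta/\partial\nu\sim-\Lambda_\theta\log|z|.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $a=\nu/2$, $s=\sigma\sqrt\nu$ and $N_a=J_a^2+Y_a^2$, in the usual notation for Bessel functions. The characteristic function of $f_\theta$ is proportional to $(s|u|)^aK_a(s|u|)$, and $(x^aK_a)'=-x^aK_{a-1}$. We use the identity (Grosswald, 1976; Ismail, 1977)
\[
\frac{K_{a-1}(x)}{xK_a(x)}=\frac4{\pi^2}\int_0^\infty\frac{dr}{r(x^2+r^2)N_a(r)}.
\]
Integrating in $x$ and using $\log(1+u^2/r^2)=\int(1-\cos uz)\exp(-r|z|)|z|^{-1}dz$ gives
\begin{equation}\label{eqLevy}
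\Lambda_\theta(z)=\frac{2}{\pi^2|z|}\int_0^\infty\frac{\exp(-r|z|/s)}{rN_a(r)}\,dr.
\end{equation}
This proves (a).

Next, $N_a(r)\sim\{\Gamma(a)/\pi\}^2(2/r)^{2a}$ as $r\to0$, and $N_a(r)\sim2/(\pi r)$ as $r\to\infty$. Nicholson's formula $N_a(r)=8\pi^{-2}\int_0^\infty K_0(2r\sinh t)\cosh(2at)\,dt$ (Watson, 1944, \S13.73) shows that $\log N_a(r)$ is smooth and convex in $a$. Convex functions that converge to a smooth limit do so locally uniformly, together with their derivatives. Hence both equivalences are locally uniform in $a$, and $\partial_a\log N_a(r)=2\log^+(1/r)+O(1)$. We may therefore differentiate (\ref{eqLevy}) under the integral. Substituting $v=r|z|/s$ and using dominated convergence gives (b).
\end{proof}

For even, possibly signed $k$, define $A_kf(x)=\frac12\int\{f(x+z)+f(x-z)-2f(x)\}k(z)\,dz$. Its $L^1$ norm is at most $2(\|f\|_1+\|f''\|_1)\int\min(1,z^2)|k|$. Taking Fourier transforms shows that, for $d\in\R^2$ and $k\ge0$,
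\begin{equation}\label{eqGen}
d^\top\nabla f_\theta=A_{d^\top\nabla\Lambda_\theta}f_\theta,\qquad
f_\theta*\mu_{tk}-f_\theta=\int_0^t(A_kf_\theta)*\mu_{uk}\,du=tA_kf_\theta+o(t).
\end{equation}
The last expansion holds in $L^1$, locally uniformly in $\theta$.

\section{Posterior concentration}\label{SecConc}

With heavy tails and an arbitrary design, a few errors can dominate all the least squares residuals. We therefore need robust tests. Call a Borel function $\Phi$ on $\R^n$ \emph{stable} if $\Phi(y+Xb)=\Phi(y)$ for all $b$, and changing one coordinate of $y$ changes $\Phi$ by at most one. Under independent errors, $P(|\Phi-E\Phi|\ge x)\le2\exp(-2x^2/n)$ (McDiarmid, 1989). For error laws $F$ and $G$, define
\[
\Delta(F,G)=n^{-1}\sup\{|E_F\Phi-E_G\Phi|:\Phi\text{ stable}\}.
\]
This is a regression-invariant analogue of Ornstein's $\bar d$ distance. It is a pseudometric, and coupling gives $\Delta(F,G)\le\|F-G\|_1$. Averages of translates of a stable function are stable, so $\Delta$ does not increase when both arguments are convolved with the same law. Replacing one factor at a time then gives
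\begin{equation}\label{eqTele}
\Delta(F*G^{*N},F*H^{*N})\le N\Delta(F*G,F*H).
\end{equation}

A basic stable function is $\Phi_\lambda(y)=\min_b\#\{i:|y_i-x_i^\top b|>\lambda\}$. For $X\in\X_n$,
\begin{equation}\label{eqCount}
\Phi_\lambda(e)\le\#\{i:|e_i|>\lambda\},\qquad
P(\Phi_\lambda\le\gamma n/2)\le4^n\Big\{\sup_xP(|e_1-x|\le\lambda)\Big\}^{\gamma n/2}.
\end{equation}
To prove the second bound, suppose that a set $I$ of at least $n-\gamma n/2$ observations can be fitted to within $\lambda$. The vectors of fitted values on $I$ that achieve this form a bounded polytope. A vertex is determined by a set $J\subset I$ of at most $p$ observations with residuals $\pm\lambda$. There are at most $4^n$ choices of $I$, $J$ and the signs. Given these and $e_J$, each of at least $\gamma n/2$ other errors must fall in a prescribed interval of length $2\lambda$.

\begin{lemma}\label{lemSep}
Let $F$ and $G$ be symmetric laws. Then $\liminf_n\inf_{X\in\X_n}\Delta(F,G)>0$ in either of the following cases:
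\begin{itemize}
\item[(a)] for some $\lambda$, $F(|x|>\lambda)\le\gamma/4$ and $\sup_xG[x-\lambda,x+\lambda]\le8^{-2/\gamma}$;
\item[(b)] both variances are finite, and the characteristic functions satisfy $\hat F(u)<\hat G(u)$ for all small $u>0$.
\end{itemize}
\end{lemma}

\begin{proof}
In case (a), (\ref{eqCount}) gives $E_F\Phi_\lambda\le\gamma n/4$ and $E_G\Phi_\lambda\ge(1-2^{-n})\gamma n/2$.

In case (b), choose $t$ such that $\exp(-Cu^2)\le\hat F(u)<\hat G(u)$ on $(0,t]$. Let $M=QQ^\top$ and $T(y)=n^{-1}\sum_j\cos\{t(My)_j\}$, so that $E_FT=n^{-1}\sum_j\prod_i\hat F(tM_{ij})$. We have $\sum_iM_{ij}^2\le1$. Since $\operatorname{tr}M\ge\gamma n$, at least $\gamma n/2$ diagonal entries of $M$ are at least $\gamma/2$. Therefore
\[
E_GT-E_FT\ge c_0:=\frac\gamma2\exp(-Ct^2)\min_{[t\gamma/2,\,t]}(\hat G-\hat F)>0.
\]
Also $|\nabla T|\le t/\sqrt n$ and $|\partial_i^2T|\le t^2/n$. Let $z_i$ be the change in $e_i$ when it is resampled. Under either law, the Efron--Stein inequality and finiteness of the variance give
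\[
\operatorname{Var}T\le Cn^{-1}E\max_iz_i^2+CE\{z_1^2\min(1,z_1^2/n)\}\to0.
\]

It remains to make this test stable. Fix $\epsilon<c_0/(2+2t)$. Let $H_I$ project onto the span of the columns of $M$ indexed by $I$. We claim that, for some $\delta>0$,
\begin{equation}\label{eqLow}
\max_{|I|\le\delta n}|H_Ie|\le\epsilon\sqrt n
\end{equation}
with probability tending to one under either law. Put $\bar e_i=e_i1(|e_i|\le K)$. For large $K$, the law of large numbers gives $|e-\bar e|\le\epsilon\sqrt n/2$ with probability tending to one. A $1/2$-net and Hoeffding's inequality give
\[
P(|H_I\bar e|>\epsilon\sqrt n/2)\le5^{\delta n}\exp\{-\epsilon^2n/(32K^2)\}.
\]
There are at most $(3/\delta)^{\delta n}$ sets $I$, so the claim holds for small $\delta$.

Let $D_F$ be the set of vectors that satisfy (\ref{eqLow}) and $|T-E_FT|\le\epsilon$, and define $D_G$ likewise. Both sets are closed and invariant under adding $Xb$. Suppose that $y\in D_F$ and $y'\in D_G$ differ only on a set $I$ with $|I|\le\delta n$. Then $|M(y-y')|=|H_I(y-y')|\le2\epsilon\sqrt n$, so $|T(y)-T(y')|\le2t\epsilon$. This contradicts the choice of $\epsilon$. Thus the Hamming distance to $D_F$ is a stable function with mean $o(n)$ under $F$ and mean at least $\delta n-o(n)$ under $G$.
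\end{proof}

Infinite divisibility turns this qualitative separation into a linear bound.

\begin{lemma}\label{lemLin}
Let $\K\subset\Theta$ be compact and $\K'=[-b_1,b_1]\times[\nu_1,\infty)$, with $\nu_1>0$. For all large $n$,
\[
\Delta(f_\theta,f_{\theta'})\ge c\min(1,|\theta-\theta'|),\qquad X\in\X_n,\ \theta\in\K,\ \theta'\in\K'.
\]
\end{lemma}

\begin{proof}
Otherwise, along a subsequence, there are designs and points $\theta_n\to\theta$ and $\theta_n'\to\theta'$ with $t_n=|\theta_n'-\theta_n|>0$ and $\Delta(f_{\theta_n},f_{\theta_n'})=o\{\min(1,t_n)\}$. We allow $\nu'=\infty$, in which case $f_{\theta'}$ is normal. We first construct laws $\mu^+$ and $\mu^-$ such that
\begin{equation}\label{eqNull}
\Delta\{f_\theta*(\mu^+)^{*N},f_\theta*(\mu^-)^{*N}\}\to0\quad\text{for every integer }N\ge1.
\end{equation}

If $\nu'=\infty$, take $f_\theta$ and $f_{\theta'}$ and use (\ref{eqTele}). If $\theta'\neq\theta$ and $\nu'<\infty$, let $k=\Lambda_{\theta'}-\Lambda_\theta$ have positive and negative parts $k^\pm$, and put $\mu^\pm=\mu_{k^\pm}$. Then $f_{\theta'}*\mu^-=f_\theta*\mu^+$, and (\ref{eqTele}) applies again.

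If $\theta'=\theta$, we may assume that $(\theta_n'-\theta_n)/t_n\to d$. Take $k=d^\top\nabla\Lambda_\theta$ and $\mu^\pm=\mu_{k^\pm}$. By (\ref{eqGen}), $\|f_{\theta_n'}*\mu_{t_nk^-}-f_{\theta_n}*\mu_{t_nk^+}\|_1=o(t_n)$. Hence
\[
\Delta(f_{\theta_n}*\mu_{t_nk^-},f_{\theta_n}*\mu_{t_nk^+})=o(t_n).
\]
Applying (\ref{eqTele}) with $\lfloor N/t_n\rfloor$ factors, and then continuity in $L^1$, gives (\ref{eqNull}).

Put $\nu_*=\min(\nu,\nu')$. By Lemma \ref{lemLevy}(b), in each case we can label the two laws as follows. The law $\mu^-$ is normal or has a L\'evy density of bounded support, so all its moments are finite. The L\'evy density of $\mu^+$ lies between $c|z|^{-1-\nu_*}$ and $C|z|^{-1-\nu_*}\log|z|$ for large $|z|$. Write $\hat\mu^\pm=\exp(-\psi^\pm)$.

Suppose that $\nu_*\le2$, so that $\psi^+(u)/u^2\to\infty$ as $u\to0$. Take $\lambda=K\sqrt N$. For a large fixed $K$ and all large $N$, Chebyshev's inequality shows that $F=f_\theta*(\mu^-)^{*N}$ has $F(|x|>\lambda)\le\gamma/4$. For $G=f_\theta*(\mu^+)^{*N}$, the concentration inequality of Esseen (1968) gives
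\[
\sup_xG[x-\lambda,x+\lambda]\le C\int_{-1}^1|\hat G(v/\lambda)|\,dv\le C\int_{-1}^1\exp\{-N\psi^+(v/\lambda)\}\,dv.
\]
This tends to zero as $N\to\infty$, so Lemma \ref{lemSep}(a) contradicts (\ref{eqNull}).

Suppose instead that $2j<\nu_*\le2j+2$ for an integer $j\ge1$. Each Taylor remainder of the cosine has constant sign on $\R$. Thus $\psi^+$ is a polynomial of degree at most $2j$ plus a remainder $r(u)$ of constant sign. Dominated convergence gives $r(u)=o(u^{2j})$, and Fatou's lemma gives $|r(u)|/u^{2j+2}\to\infty$. The corresponding remainder for $\psi^-$ is $O(u^{2j+2})$. Whether or not the two polynomials agree, $\psi^+-\psi^-$ therefore has a strict constant sign for small $u>0$. Lemma \ref{lemSep}(b) contradicts (\ref{eqNull}) with $N=1$.
\end{proof}

\begin{theorem}\label{thmConc}
Under the prior (\ref{eqPrior}), for each compact $\K\subset\Theta$ there are $C$, $c$ and $n_0$ such that
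\[
E_{\beta,\theta}\,\Pi(\sqrt n\,|\tilde\theta-\theta|>R\mid Y)\le C\exp(-cR^2)
\]
for all $n\ge n_0$, $X\in\X_n$, $\beta\in\R^p$, $\theta\in\K$ and $0\le R\le\sqrt n$.
\end{theorem}

\begin{proof}
We follow the testing method (see Ghosal et al., 2000), with an extra argument for the improper prior. Let $D=\int(m_{\theta'}/m_\theta)(Z)\,\pi(d\theta')$. Restricting the integral to $|\theta'-\theta|\le n^{-1/2}$, Jensen's inequality and (\ref{eqChi}) give $E_\theta D^{-1}\le Cn$. For any event $A$ determined by $Z$, the bound $\Pi\le\Pi^{1/2}$ and the Cauchy--Schwarz inequality then give
\begin{equation}\label{eqTest}
E_\theta\Pi(\tilde\theta\in B\mid Y)\le P_\theta(A^c)+\Big\{Cn\int_BP_{\theta'}(A)\,\pi(d\theta')\Big\}^{1/2}.
\end{equation}

\emph{Outside $\K'$.} Let $A=\{\Phi_{\lambda_1}\ge\gamma n/2,\ \Phi_{\lambda_2}\le\gamma n/4\}$. For small $\lambda_1$ and large $\lambda_2$, (\ref{eqCount}) and Hoeffding's inequality give $P_\theta(A^c)\le C\exp(-cn)$ on $\K$. Put $\omega=\lambda_2/\lambda_1$, and let $e$ have unit scale and $\nu'$ degrees of freedom. Since $\Phi_\lambda$ is nonincreasing in $\lambda$, the set $\{\log\sigma':\sigma'e\in A\}$ has diameter at most $\log\omega$. We show that, for suitable $\nu_1$ and $b_1$, and uniformly in $\nu'$,
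\begin{equation}\label{eqFar}
P\{\sigma'e\in A\text{ for some }\sigma'\text{ with }(\log\sigma',\nu')\notin\K'\}\le C\exp(-cn).
\end{equation}
As $\pi(\nu)$ is proper, Fubini's theorem and (\ref{eqTest}) then bound the expected posterior mass outside $\K'$ by $C\exp(-cn)$.

The Fisher information for $\log\sigma$ is $2\nu'/(\nu'+3)\le\nu'$. Hence $E\Phi_\lambda(e)/n$ is $\sqrt{\nu'}$-Lipschitz in $\log\lambda$. By (\ref{eqCount}) it takes the value $3\gamma/8$ at some $\lambda_*$. Choose $\nu_1$ with $\sqrt{\nu_1}\log\omega\le\gamma/16$. For $\nu'<\nu_1$ we then have $E\Phi_{\omega\lambda_*}(e)\ge5\gamma n/16$. If $\sigma'e\in A$, comparing $\lambda_1/\sigma'$ with $\lambda_*$ shows that $\Phi_{\lambda_*}(e)\ge\gamma n/2$ or $\Phi_{\omega\lambda_*}(e)\le\gamma n/4$. McDiarmid's inequality gives (\ref{eqFar}).

For $\nu'\ge\nu_1$, the event in (\ref{eqFar}) implies $\Phi_{\lambda_2\exp(-b_1)}(e)\le\gamma n/4$ or $\Phi_{\lambda_1\exp(b_1)}(e)\ge\gamma n/2$. These Student-$t$ laws are tight and have uniformly bounded densities, so (\ref{eqCount}) gives (\ref{eqFar}) for large $b_1$.

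\emph{Inside $\K'$.} For $r\le1$, let $B=\{\theta'\in\K':r<|\theta'-\theta|\le2r\}$. With $c$ from Lemma \ref{lemLin}, partition $B$ into a bounded number of sets on which $f_{\theta'}$ varies by at most $cr/4$ in $L^1$. For each set, the lemma gives a stable function whose means over the set exceed its mean under $\theta$ by at least $cnr/2$. By McDiarmid's inequality, there is an event $A$ with $P_\theta(A^c)+\sup_BP_{\theta'}(A)\le C\exp(-cnr^2)$. Since $\pi(B)\le Cr^2$, (\ref{eqTest}) gives $E_\theta\Pi(\tilde\theta\in B\mid Y)\le C\exp(-cnr^2)$.

The same argument with $r=1$ handles $\{\theta'\in\K':|\theta'-\theta|>1\}$, because this set has finite prior mass and its densities are totally bounded in $L^1$. We may assume $R\ge1$, and summing over $r=2^jR/\sqrt n$ completes the proof.
\end{proof}

\section{Frequentist coverage}\label{SecCov}

Consider a parameter of interest
\[
\phi=\ell^\top\beta+g(\theta),\qquad\ell\in\R^p.
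\]
The function $g$ is fixed. Either it is continuously differentiable with nowhere vanishing gradient, or $g\equiv0$, in which case we require $\ell\neq0$. This includes $\nu$, $\sigma$, every nonzero linear combination of the coefficients, and the conditional quantiles of the response. Let $q_\alpha(Y)$ be the posterior $\alpha$-quantile of $\phi$.

\begin{theorem}\label{thmCov}
Under the prior (\ref{eqPrior}), and in particular under the independence Jeffreys prior, for each compact $\K\subset\Theta$,
\[
\sup_{X\in\X_n}\ \sup_{\ell,\ \beta,\ \theta\in\K}\ \sup_{0<\alpha<1}\big|P_{\beta,\theta}\{\phi\le q_\alpha(Y)\}-\alpha\big|\longrightarrow0\qquad(n\to\infty).
\]
\end{theorem}

\begin{proof}
The posterior of $\phi$ is continuous and its support is an interval. So $\phi\le q_\alpha$ exactly when $U=\Pi(\tilde\phi\le\phi\mid Y)\le\alpha$. It suffices to show that $U$ is asymptotically uniform along arbitrary sequences of designs, vectors $\ell$ and true values $\theta_n\to\theta_0$.

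Choose continuously differentiable coordinates $\zeta(\theta)$ near $\theta_0$, with $\zeta_1=g$ unless $g\equiv0$. Index the parameter by $h=\sqrt n\{\zeta(\theta)-\zeta(\theta_n)\}$, and write $P_h$ for the law of $e$. Put $w=X(X^\top X)^{-1}\ell$ and $W=w^\top e$. Then
\[
\phi=w^\top Y+g(\theta_n)+\xi(h,W),\qquad\xi(h,v)=\chi h_1/\sqrt n-v,
\]
where $\chi=0$ if $g\equiv0$ and $\chi=1$ otherwise. Let $m_h(z,v)$ be the joint density of $(Z,W)$. If $\ell=0$, the variable $W$ and Step 3 are omitted.

For a square $B\subset\R^2$, let $\Pi_B(\cdot\mid Z)$ be the conditional law of $(h,W)$ given $Z$ when $h$ is uniform on $B$. Put
\[
U_B=\Pi_B\{\xi(\tilde h,\tilde W)\le\xi(h,W)\mid Z\}.
\]
Fix a convergent sequence $d=d_n$ in $\R^2$. Steps 1--4 compare the true values $h=0$ and $h=d$.

\medskip
\emph{Step 1: moving the parameter.} We construct $\rho=\rho_n\to1$, $\delta_n\to0$ and a vector $\eta$, independent of $e$, with independent coordinates of law $\mu_{k_n}$. They will be such that $e'=\rho(e+\eta)$ satisfies, uniformly over bounded sets of $h$,
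\begin{equation}\label{eqMove}
\|\mathcal L_h(e')-P_{\rho h+d}\|_1\to0,\qquad
\Lambda_\theta+k_n\le\Lambda_{\theta+(\delta_n,0)}.
\end{equation}
Here $\mathcal L_h$ denotes law when $e\sim P_h$, and $\theta$ is the parameter indexed by $h$.

Evaluate $f$, $\Lambda$ and $S$ at $\theta_0$. Let $\bar d$ be the direction in $\theta$ that corresponds to $\lim d_n$. Let $s=\bar d^\top\nabla f/f$ be its score, and $s_\sigma$ the score for $\log\sigma$. For $k=\bar d^\top\nabla\Lambda$ or $k=S$, Lemma \ref{lemLevy}(b) gives
\[
\int|f(x+z)+f(x-z)-2f(x)|\,|k(z)|\,dz\le Cf(x)\log(2+|x|).
\]
To see this, use Taylor's formula for $|z|\le1$ and split the remaining range at $|z|=|x|/2$. By (\ref{eqGen}) and dominated convergence, $A_{k1_I}f/f$ tends in $L^2(f)$ to the corresponding score as $I=\{1/K\le|z|\le K\}$ increases.

Given $\epsilon>0$, first choose $I$ so that this approximation of $s$ has error at most $\epsilon/2$. By Lemma \ref{lemLevy}(a), choose $b>0$ with $\bar d^\top\nabla\Lambda+bS\ge0$ on $I$. Then choose a set $I'\supset I$ of the same form, so large that
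\[
k=(\bar d^\top\nabla\Lambda)1_I+bS1_{I'}\ge0
\quad\text{satisfies}\quad\|A_kf/f-bs_\sigma-s\|_{L^2(f)}\le\epsilon.
\]
Put $t=n^{-1/2}$, $k_n=tk$ and $\rho=\exp(-bt)$. The function $k$ is bounded with compact support. On that support, $f_\theta(x-z)+|xf_\theta'(x-z)|\le Cf_\theta(x)$. Also, the first two derivatives of $\log f_\theta$ in $\log\sigma$ are bounded. Expanding the compound Poisson series therefore shows that $e_1'$ has density
\[
f_\theta\Big\{1+t\Big(\frac{A_kf_\theta}{f_\theta}-b\frac{\partial\log f_\theta}{\partial\log\sigma}\Big)+O(t^2)\Big\},
\]
uniformly in $x$ and in $\theta$ near $\theta_0$, with a bounded coefficient of $t$. The square root of this density is within $t\{\epsilon/2+o(1)\}$, in $L^2$, of the square root of the Student-$t$ density indexed by $\rho h+d$.

The inequality $\|F^{\otimes n}-G^{\otimes n}\|_1\le2\sqrt n\|\sqrt F-\sqrt G\|_2$ now bounds the norm in (\ref{eqMove}) by $\epsilon+o(1)$. Since $S_\theta$ is bounded below on $I'$ for $\theta$ near $\theta_0$, the second part of (\ref{eqMove}) holds with $\delta_n=O(t)$. Letting $\epsilon\to0$ sufficiently slowly with $n$ completes the construction.

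\medskip
\emph{Step 2: the noise loses no information about $h$.} Let $Z'=Q^\top e'=\rho(Z+Q^\top\eta)$ have density $\bar m_h$. Put
\[
L_h=\frac{m_h(Z)}{m_0(Z)},\qquad\bar L_h=\frac{\bar m_h(Z')}{\bar m_0(Z')}=E_0(L_h\mid Z'),\qquad
\mathcal A(h,h')=\int\sqrt{m_hm_{h'}}.
\]
Jensen's inequality and (\ref{eqMove}) give
\[
\mathcal A(h,0)=E_0L_h^{1/2}\le E_0\bar L_h^{1/2}=\mathcal A(h+d,d)+o(1).
\]
Step 1 also applies to $-d$. Using it on the pair $(h+d,d)$ gives $\mathcal A(h+d,d)\le\mathcal A(h,0)+o(1)$. Consequently
\[
E_0\frac{(L_h^{1/2}-\bar L_h^{1/2})^2}{2\bar L_h^{1/2}}=E_0\bar L_h^{1/2}-E_0L_h^{1/2}\to0.
\]
By (\ref{eqChi}), $E_0\bar L_h^2\le E_0L_h^2=O(1)$. The Cauchy--Schwarz inequality then gives $E_0|L_h-\bar L_h|\to0$ for each $h$.

\medskip
\emph{Step 3: the noise loses no information about $W$.} Let $H(F)$ be the conditional differential entropy of $W$ given $Z$ when the errors have law $F$. It is finite for the laws used here, which have bounded densities and finite logarithmic moments. Conditioning reduces entropy, so $H$ cannot decrease when independent noise is added. More precisely, with $W'=w^\top e'$, the increase $H(f_\theta*\mu_{k_n})-H(f_\theta)$ is the conditional mutual information between $W'$ and $\eta$ given $Z'$.

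By (\ref{eqMove}), adding further independent noise turns $f_\theta*\mu_{k_n}$ into $f_{\theta+(\delta_n,0)}$. This is a rescaling of $f_\theta$, so $H(f_{\theta+(\delta_n,0)})=H(f_\theta)+\delta_n$. The mutual information is therefore at most $\delta_n$, whatever the design. Pinsker's inequality gives
\[
E_h\|\mathcal L_h(W'\mid Z',\eta)-\mathcal L_h(W'\mid Z')\|_1\le\sqrt{2\delta_n}.
\]

\medskip
\emph{Step 4: moving the posterior.} Consider the random measures on $B\times\R$ given by
\[
\mathcal M(dh,dv)=L_h\,P_h(W'\in dv\mid Z',\eta)\,dh,\qquad
\mathcal M'(dh,dv)=\frac{m_{\rho h+d}(Z',v)}{\bar m_0(Z')}\,dv\,dh.
\]
The pairs $(Z,\eta)$ and $(Z',\eta)$ determine each other, and $L_h$ is their likelihood ratio. Steps 1--3 and dominated convergence give
\[
E_0\|\mathcal M-\mathcal M'\|_1\le\int_B\Big\{\sqrt{2\delta_n}+E_0|L_h-\bar L_h|+\|\mathcal L_h(e')-P_{\rho h+d}\|_1\Big\}dh\to0.
\]
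The total mass of $\mathcal M$ is $\int_BL_h\,dh$, whose reciprocal has bounded mean by (\ref{eqChi}). We may therefore normalize both measures. With $\mathcal T(h,v)=(\rho h+d,\rho v+\rho w^\top\eta)$, we obtain
\begin{equation}\label{eqEquiv}
\|\Pi_B(\cdot\mid Z)\circ\mathcal T^{-1}-\Pi_{\rho B+d}(\cdot\mid Z')\|_1\to0
\end{equation}
in probability when $e\sim P_0$. Moreover, $\mathcal T(0,W)=(d,W')$, and $\xi\circ\mathcal T$ is an increasing affine function of $\xi$. Thus $U_B$ computed from $(0,e)$ and $U_{\rho B+d}$ computed from $(d,e')$ differ by $o_P(1)$.

\medskip
\emph{Step 5: averaging.} The prior density in the coordinates $\zeta$ is continuous and positive. Hence the actual posterior, conditioned on $\tilde h\in B$, is within $o(1)$ of $\Pi_B$ in total variation. If $B$ contains the disc of radius $R$ about $h$, Theorem \ref{thmConc} gives
\begin{equation}\label{eqLoc}
E_h|U-U_B|\le C\exp(-cR^2)+o(1),
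\end{equation}
where $C$ and $c$ do not depend on $B$, $h$ or $R$.

Let $\varphi$ be Lipschitz on $[0,1]$ and put $G_n(h)=E_h\varphi(U)$. Combining Step 4 with (\ref{eqMove}) and (\ref{eqLoc}), and letting $B$ increase, gives $G_n(d)-G_n(0)\to0$.

Finally, take $B=[-R^2,R^2]^2$. When $h$ is uniform on $B$, the probability integral transform shows that $U_B$ is exactly uniform. Also, (\ref{eqLoc}) applies outside a fraction $O(1/R)$ of $B$. Hence
\[
G_n(0)=\frac1{|B|}\int_BG_n(h)\,dh+o(1)=\int_0^1\varphi(u)\,du+O(1/R)+o(1).
\]
Let $n\to\infty$ and then $R\to\infty$.
\end{proof}

Prediction limits at any covariate value $x_0$ are also covered. Append an observation with covariates $x_0$, together with an indicator column for it, whose coefficient is $\beta_{p+1}$. The posterior of $Y_{n+1}-\beta_{p+1}$ is the original predictive distribution, and its true value is $x_0^\top\beta+e_{n+1}$. Theorem \ref{thmCov} applies with $\gamma/2$ in place of $\gamma$.

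The same construction shows that the posterior uses the data efficiently. The next result applies, for example, to $g(\theta)=\nu/(1+\nu)$.

\begin{theorem}\label{thmEff}
Let $g$ be bounded and continuously differentiable, with $\nabla g(\theta_0)\ne0$. Let $\hat g$ be its posterior mean under (\ref{eqPrior}). For an estimator $T$, put
\[
r_n(T,K)=\sup\{nE_{\beta,\theta}(T-g(\theta))^2:\beta\in\R^p,\ \sqrt n|\theta-\theta_0|\le K\}.
\]
Then, with the infimum taken over all estimators,
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{X\in\X_n}\Big\{r_n(\hat g,K)-\inf_Tr_n(T,K)\Big\}=0.
\]
\end{theorem}

\begin{proof}
We use the previous notation with $\theta_n=\theta_0$ and $\ell=0$, along an arbitrary sequence of designs. Put $V=\sqrt n\{g(\tilde\theta)-g(\theta)\}$ and $D=E(V\mid Y)$. Let $D_B$ be the mean of $\tilde h_1-h_1$ under $\Pi_B$. Since $|V|\le C\sqrt n\min(1,|\tilde\theta-\theta|)$, Theorem \ref{thmConc} gives $E_hV^4\le C$. If $B$ has diameter at most $3R^2$ and contains the disc of radius $R$ about $h$, then
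\[
E_h(D-D_B)^2\le CE_h\{(V^2+R^4)1(\tilde h\notin B)\}+o(1)\le C\exp(-cR^2)+o(1).
\]
By (\ref{eqEquiv}), $D_{\rho B+d}$ computed from $(d,e')$ equals $\rho D_B+o_P(1)$, and both variables are bounded. Letting $B$ increase gives $E_dD^2-E_0D^2\to0$ for every convergent sequence $d$. Hence $r_n(\hat g,K)=E_0D^2+o(1)$.

For the lower bound we use the Hunt--Stein argument. Truncate $T$ to the range of $g$, average $T(y+Xb)$ over $b\in[-j,j]^p$, and take a weak-$*$ limit point as $j\to\infty$. The limit is a function of $Z$, and by convexity its maximum risk is no larger. Take $B=[-R^2,R^2]^2$ with $R^2=cK$, where $c$ is small enough for $B$ to lie in the neighbourhood defining $r_n$. Maximum risk is at least Bayes risk, so
\[
\inf_Tr_n(T,K)\ge\frac1{|B|}\int_BE_hD_B^2\,dh\ge E_0D^2-C/R-o(1).\qedhere
\]
\end{proof}

\section{The Jeffreys-rule prior}\label{SecRule}

The impropriety found by Vallejos and Steel (2013) can be removed by restricting $\theta$, for example to a compact set. This does not restore coverage. The failure appears in the parameter $\tau$ of (\ref{eqRule}), whose square is the inverse Fisher information for location. It is the Student-$t$ counterpart of the inconsistency described by Neyman and Scott (1948).

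\begin{theorem}\label{thmRule}
Fix the true $\theta$ and a sequence of designs $X\in\X_n$. Restrict $\pi^J$ to sets $\Theta_n\subset\Theta$ that contain a fixed neighbourhood of $\theta$ and give almost surely proper posteriors $\Pi^J$. Let $\Pi$ be the posterior under $\pi^I$.
\begin{itemize}
\item[(a)] If $p/\sqrt n\to0$ and the $\Theta_n$ lie in a fixed compact set, then $\|\Pi^J-\Pi\|_1\to0$ in probability. The credible limits considered in Theorem \ref{thmCov} then have asymptotically exact coverage under $\Pi^J$.
\item[(b)] If $\liminf p/\sqrt n>0$, then $\liminf E\,\Pi^J(\tilde\tau\le\tau\mid Y)>1/2$. The credible limits for $\tau$ therefore cannot be asymptotically exact at all levels.
\item[(c)] If $p/\sqrt n\to\infty$, then for some $c>0$, $\Pi^J\{\tilde\tau\le\tau\exp(-cp/n)\mid Y\}\to1$ in probability. Every upper credible limit for $\tau$ of fixed level has coverage tending to zero, and the posterior is inconsistent if $\liminf p/n>0$.
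\end{itemize}
\end{theorem}

\begin{proof}
Put $\kappa=p/\sqrt n$ and $V=\sqrt n\log(\tilde\tau/\tau)$. By (\ref{eqRule}), $d\Pi^J/d\Pi$ is proportional to $\exp(-\kappa V)1_{\Theta_n}$. By Theorem \ref{thmConc}, $\Pi(\Theta_n\mid Y)\to1$ in probability.

In case (a), the same theorem gives $V1_{\Theta_n}$ uniformly sub-Gaussian tails under the joint law of the data and a draw from $\Pi$. Hence $E|\exp(-\kappa V)1_{\Theta_n}-1|\to0$, which proves (a).

For the other cases, use the local coordinates with $g=\log\tau$. Put $B_a=[-2a-1,-2a]\times[0,1]$ for $1/2\le a\le c\sqrt n$. For a large fixed square $B$, we have $\Pi(B\mid Y)\ge1/2$ with probability close to one, and $E_0\int_BL_h\,dh=|B|$. By (\ref{eqChi}), $E_0(\int_{B_a}L_h\,dh)^{-1}\le\exp(Ca^2)$. Therefore
\[
1/\Pi(B_a\mid Y)=O_P\{\exp(Ca^2)\}.
\]

In case (b), let $U=\Pi(V\le0\mid Y)$, which is asymptotically uniform by Theorem \ref{thmCov}. Since $V\le-1$ on $B_{1/2}$,
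\[
\Pi^J(V>0\mid Y)\le\frac{1-U}{1+\{\exp(\kappa)-1\}\Pi(B_{1/2}\mid Y)-o_P(1)}.
\]
The middle term of the denominator is bounded away from zero in probability, and (b) follows.

In case (c), take $a=c\kappa$ with $c$ small. Then
\[
\Pi^J(V>-a\mid Y)\le\frac{\exp(\kappa a)}{\exp(2\kappa a)\Pi(B_a\mid Y)}=O_P\{\exp(Ca^2-\kappa a)\}=o_P(1).\qedhere
\]
\end{proof}

\section{Concluding remarks}\label{SecEnd}

Vallejos and Steel (2013) recommended the independence Jeffreys prior because its posterior exists. Under a correctly specified model, that posterior also gives asymptotically valid confidence limits for every full-rank design with $p/n$ bounded away from one. The feature responsible is the prior $d\beta\,d\log\sigma$, since any positive continuous proper prior on $\nu$ gives the same conclusions. The Jeffreys-rule prior has a second defect, separate from impropriety, which appears once $p$ is of order $\sqrt n$.

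The results are first-order and concern true parameters in compact sets, so they exclude the normal limit $\nu=\infty$. They give no rate for the coverage error. We have also not shown that the marginal posterior of $(\sigma,\nu)$ is asymptotically normal for every design, a property that none of the conclusions above requires.

\end{document}
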